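# Sharp bounds on the decomposition gap of the Multimode Set Covering Problem with uniform modes and unit capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Multi-Mode Set Covering Problem* ties several set covering problems together through capacities on the columns. Its natural relaxation solves each mode exactly and enforces the capacities only on average. For identical modes and unit capacities, we determine by what factor this relaxation can overestimate the number of modes that can be served. This factor is the ratio between the fractional packing number of covers and the number of disjoint covers. If each column covers at most $r$ rows, with $r$ large, the worst ratio is $\ln r+O(\ln\ln r)$, even when $r$ is fixed and the number of modes tends to infinity. With $n$ rows and a fractional packing number growing faster than $\ln n$, the worst ratio is $(1+o(1))\ln n$. It falls to $(6/\pi^2+o(1))\ln n$ if the fractional packing may use only partitions of the rows. The first two results match known upper bounds. For the third we prove both bounds.

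## 1 Introduction

A set covering instance consists of a nonempty set $I$ of $n$ *rows* and a family $J$ of subsets of $I$, called *columns*, possibly repeated or empty. A *cover* is a set of columns whose union is $I$. It is a *partition* if it covers each row exactly once.

In the *Multi-Mode Set Covering Problem* (*MM-SCP*) of Colombo, Cordone and Lulli [6], every *mode* $m\in M$ needs its own cover, and each column can serve a limited number of modes. They prove that feasibility is $\mathcal{NP}$-complete already for two modes, and trace the difficulty to the constraints that link the modes. In their experiments, an integer programming solver does worse when capacities are tight and when the modes are *uniform*, i.e., a column covers the same rows in all of them.

We measure the effect of the linking constraints for uniform modes and unit capacities. The feasible region is then

$$\sum_{j\ni i}x_{jm}\ge1\qquad i\in I,\ m\in M\tag{1a}$$

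$$\sum_{m\in M}x_{jm}\le1\qquad j\in J\tag{1b}$$

$$x_{jm}\in\{0,1\}\qquad j\in J,\ m\in M.\tag{1c}$$

It is nonempty exactly when $|M|\le\nu$, where $\nu$ is the largest number of pairwise disjoint covers.

The Lagrangian relaxation of (1b), or equivalently the decomposition by modes, lets each mode use a convex combination of covers [12]. It is feasible exactly when $|M|\le\nu^*$, where

$$\nu^*=\max\Big\{\sum_{C\text{ cover}}y_C:\ y\ge0,\ \sum_{C\ni j}y_C\le1\text{ for all }j\in J\Big\}.$$

We write $\nu^\circ$ for the same maximum taken over partitions only. The relaxation treats every single mode exactly, so the gap $\nu^*/\nu$ is due to the linking constraints alone.

One might expect this gap to vanish when columns are small and modes are many. We prove that it can be as large as the known upper bounds permit. More precisely:

- For columns of size at most $r$, with $r$ large and fixed, the worst value of $\nu^*/\nu$ as $\nu^*\to\infty$ is $\ln r+O(\ln\ln r)$ (Theorem 1 and Corollary 2).
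- As $n\to\infty$ with $\nu^*/\ln n\to\infty$, the worst value of $\nu^*/\nu$ is $(1+o(1))\ln n$ (Theorem 2).
- As $n\to\infty$ with $\nu^\circ/\ln n\to\infty$, the worst value of $\nu^\circ/\nu$ is $(6/\pi^2+o(1))\ln n$ (Theorem 3).

### Taxonomy

Let $\delta$ be the least number of columns covering a row, so that $\nu\le\nu^*\le\delta$. Feige, Halldórsson, Kortsarz and Srinivasan [10] showed that the *domatic number* is within a logarithmic factor of this trivial bound. Bollobás, Pritchard, Rothvoß and Scott [3, Theorem 1] proved that every instance with columns of size at most $r$ satisfies

$$\nu\ge\frac{\delta}{\ln r+O(\ln\ln r)}.\tag{2}$$

These are the closest earlier results. The examples in [3] that make (2) tight have no small cover. Hence $\nu^*$ is small too, and the relaxation detects the obstruction. Nor can a fixed example with a gap be scaled up by replicating its columns, since rounding down a basic solution loses at most one cover per distinct column.

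In several cases the relaxation is asymptotically exact. If every column has two rows, the results of Cao et al. [4] on *Gupta's co-density conjecture* give $\nu\ge\nu^*-2$. For regular instances with columns of a fixed size and $o(\delta)$ columns through any two rows, Pippenger and Spencer [17] prove $\nu\sim\delta$. For the companion problem of splitting the columns into matchings, Kahn [13] conjectured asymptotic exactness for every fixed $r$; see also [14, Conjecture 2.5]. Theorem 1 shows that the covering counterpart fails by asymptotically the largest possible factor.

### Applications

*Sensor networks.* Let the columns be sensors with unit batteries, and the rows be targets. The best lifetime is $\nu^*$ if sensors can be switched on and off freely, as in [5], and $\nu$ if each can be switched on only once. Theorem 1 gives the worst-case value of free switching for long-lived networks in which a sensor watches at most $r$ targets.

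*Decomposition methods.* Suppose that an exact set covering solver is used inside column generation or a Lagrangian scheme. In the worst case, the resulting bound on the number of modes is asymptotically no better than $\delta$.

### Structure of the paper

Section 2 collects three lemmas. Section 3 treats columns of bounded size. Section 4 expresses the gap through the number of rows, first for covers and then for partitions. Section 5 concludes.

## 2 Random partitions and their properties

Throughout, $L$ is an integer larger than a suitable absolute constant, and

$$\theta=L^{-10},\qquad q=\theta^{-42},\qquad \beta=\ln(2L^2),\qquad k=\lceil\log_2L\rceil,\qquad \Lambda_\ell=L-\ell\beta .$$

In particular, $\Lambda_\ell\ge L/2$ for $\ell\le k$. We write $[q]=\{1,\dots,q\}$ and $x_+=\max\{x,0\}$.

Give each element of a finite set $X$ of *indices* an independent uniform label in $[q]$. The label classes $A_1,\dots,A_q$ form the *random partition* of $X$, and we put $A=A_1$. For $f:2^X\to[0,1]$, define

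$$\alpha=q\,\mathbb E f(A),\qquad u_i=\mathbb E[f(A)\mid i\in A],\qquad \Phi(f)=\mathbb E\prod_{c=1}^q\big(1-f(A_c)\big).$$

Our rows will come from such partitions, as in Kneser hypergraphs [1] and Feige's partition systems [9]. The function $f$ will describe a set of columns, $\alpha$ its normalized size, and $\Phi(f)$ the probability that it misses a row. A constant $f$ gives $\Phi(f)\approx e^{-\alpha}$. The first lemma shows that doing much better requires concentrating on single indices. It is in the spirit of the junta theorems for intersecting families [7].

**Lemma 1** *If $\alpha\le2L$, there are finitely many numbers $g_j\ge0$ such that*

$$\sum_jg_j\le\alpha+\theta,\qquad \Phi(f)\ge\frac12\prod_j(1-g_j)_+ .$$

*Moreover, the $j$ with $g_j>\theta$ can be assigned distinct indices $i(j)$ such that $g_j\le u_{i(j)}+\theta$.*

**Proof.** Put $p=1/q$, $m=\theta^{-14}$ and $s=m^2$, so that $q=ms$. Split the labels into $m$ groups of size $s$. Let $R_j$ be the set of indices whose label is in group $j$, and let

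$$g_j=\mathbb E\Big[\sum_{c\text{ in group }j}f(A_c)\ \Big|\ R_j\Big].$$

Given $R_1,\dots,R_m$, the groups are independent. The union bound within each group gives

$$\Phi(f)\ge\mathbb E\prod_{j=1}^m(1-g_j)_+.\tag{3}$$

Expand $f$ in the orthonormal basis $\chi_S=\prod_{i\in S}\chi_i$, where $\chi_i=(\mathbf 1_{i\in A}-p)/\sqrt{p(1-p)}$ [16]. Its constant term is $\alpha/q$. Its linear part is $\sum_iw_i(\mathbf 1_{i\in A}-p)$, where

$$w_i=u_i-\mathbb E[f(A)\mid i\notin A]\le u_i.$$

Since $\mathbb Ef^2\le\alpha/q$, Parseval's identity gives $\sum_iw_i^2\le4L$.

For $c$ in group $j$, we have $\mathbb E[\mathbf 1_{i\in A_c}-p\mid R_j]=(\mathbf 1_{i\in R_j}-1/m)/s$. Thus the variables $\mathbb E[\chi_i(A_c)\mid R_j]$, $i\in X$, are independent, with mean zero and variance at most $1/s$. It follows that

$$g_j=\frac\alpha m+\sum_iw_i\Big(\mathbf 1_{i\in R_j}-\frac1m\Big)+E_j,\qquad \mathbb EE_j^2\le s^2\sum_{|S|\ge2}s^{-|S|}\hat f(S)^2\le\frac{2L}q.\tag{4}$$

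Call $i$ *heavy* if $|w_i|>\theta^3$, and let $Z_j$ be the part of the linear sum in (4) due to the other indices. Each of the following events has probability $o(1)$ as $L\to\infty$, uniformly in $X$ and $f$.

1. *Some $R_j$ contains two heavy indices.* There are at most $4L\theta^{-6}$ heavy indices, so the probability is at most $16L^2\theta^{-12}/m=16L^2\theta^2$.
2. *Some $|Z_j|$ exceeds $\theta/3$.* Independence gives $\mathbb EZ_j^4\le4L\theta^6/m+48L^2/m^2$, so the probability is at most $81\theta^{-4}(4L\theta^6+48L^2/m)$.
3. *$\sum_j|E_j|$ exceeds $\theta/3$.* The mean of this sum is at most $m\sqrt{2L/q}=\sqrt{2L}\,\theta^7$.

With probability at least $1/2$, none of them occurs. Among these outcomes, choose one that minimizes the product in (3). This gives the bound on $\Phi(f)$.

The linear terms of (4) cancel when summed over $j$, so $\sum_jg_j\le\alpha+\theta$. Finally,

$$\frac\alpha m+\frac1m\sum_{i\text{ heavy}}|w_i|\le\frac{2L+4L\theta^{-3}}m\le\frac\theta3 .$$

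Hence $g_j\le\theta$ if $R_j$ has no heavy index, and $g_j\le w_i+\theta$ if $i$ is its heavy index. The sets $R_j$ are disjoint, so these indices are distinct. ■

**Corollary 1** *Let $1\le\Lambda\le L$ and $a,h\ge0$. Suppose that $\Phi(f)<e^{-\Lambda}/2$, that $\alpha\le a+\theta$, and that $u_i\le h+\theta+a/q$ for all $i$. Then*

$$a\ge\frac12\qquad\text{and}\qquad h\ge1-(a/\Lambda)^2-8\theta.\tag{5}$$

**Proof.** The first inequality follows from $\Phi(f)\ge1-\alpha$. For the second, we may assume $a<\Lambda$ and $h+3\theta<1$. Lemma 1 then applies, and all $g_j$ are at most $h+3\theta$. Since $-\ln(1-g)\le g/\sqrt{1-g}$ for $0\le g<1$,

$$\Lambda<-\sum_j\ln(1-g_j)\le\frac{a+2\theta}{\sqrt{1-h-3\theta}}.$$

Therefore $1-h\le(a/\Lambda+2\theta)^2+3\theta\le(a/\Lambda)^2+8\theta$. ■

A standard sampling argument lets us keep only a few of the possible rows.

**Lemma 2** *Let $e$ be a random subset of a nonempty finite set $V$, and let $0<\rho\le1$. There is a list of at most $17|V|/\rho$ possible values of $e$ such that every $F\subseteq V$ meeting all listed sets satisfies $\Pr[e\cap F=\emptyset]<\rho$.*

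*If $|e|\le q$ and $\Pr[v\in e]\le q/|V|$ for all $v$, we can also require that each $v$ lie in at most $35q^2/\rho$ listed sets.*

**Proof.** Draw $z=\lceil16|V|/\rho\rceil$ independent copies of $e$. Suppose that $\Pr[e\cap F=\emptyset]\ge\rho$. By Chernoff's bound, at least $\rho z/2$ copies avoid $F$, except with probability $e^{-\rho z/8}\le e^{-2|V|}$. With probability greater than $1/2$, this holds for all such $F$. The first claim follows.

For the second, fix one copy. The number of other copies meeting it is binomial with mean at most $17q^2/\rho$. Call the copy *crowded* if this number is at least $34q^2/\rho$. This has probability at most $e^{-17/(3\rho)}\le\rho/4$. With probability at least $1/2$, fewer than $\rho z/2$ copies are crowded. Choose an outcome with both properties and delete the crowded copies. ■

Inequality (5) will say that a small cover takes a large share of the columns associated with some index. We shall add rows that can be covered only by those columns. There the other covers must be smaller still, and the argument repeats. The next lemma carries out this density increment.

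**Lemma 3** *Let $N>k$ and $D>0$. For $Q\subseteq[N]$ with $|Q|\le k+1$, let $J_Q$ be a nonempty set of columns, and put $d_Q(C)=|C\cap J_Q|/|J_Q|$. Consider $t\ge L^2$ pairwise disjoint sets of columns. Suppose that, for each $Q$ with $|Q|\le k$, all but at most $t/L^2$ of these sets $C$ satisfy (5) with*

$$a=D\,d_Q(C),\qquad h=\max_{i\notin Q}d_{Q\cup\{i\}}(C),\qquad\Lambda=\Lambda_{|Q|}.$$

*Then $t<D/(L-5\beta)$.*

**Proof.** Suppose that $D/t\le L-5\beta$. Define

$$\lambda_0=1,\qquad\lambda_{\ell+1}=\Big(\lambda_\ell\,\frac{L-4\beta}{\Lambda_\ell}\Big)^2.$$

We claim that for each $\ell\le k$ there is a set $Q$ of size $\ell$ for which the values $d_Q(C)$, with one of them omitted, sum to at most $\lambda_\ell$. For $\ell=0$ this follows from disjointness.

Given such a $Q$, discard the omitted set and the sets violating (5). At least $t(1-2/L^2)$ sets remain. One of them, say $C$, has

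$$\tfrac12\le a\le\lambda_\ell(L-5\beta+1).\tag{6}$$

As $a\ge1/2$, we have $8\theta\le32L^{-8}(a/\Lambda_\ell)^2$. Thus (5) and (6) give an index $i\notin Q$ with $d_{Q\cup\{i\}}(C)\ge1-\lambda_{\ell+1}$. The other sets are disjoint from $C$, so the claim holds for $Q\cup\{i\}$.

Put $z_\ell=-L\ln\lambda_\ell$. The inequalities $x\le-\ln(1-x)\le2x$ on $[0,1/2]$ give

$$z_{\ell+1}\ge2z_\ell+(8-4\ell)\beta.$$

By induction, $z_\ell\ge4\beta(2^\ell+\ell-1)$. Hence $\lambda_k\le e^{-4\beta}<1/(2L)$, which contradicts (6) for $\ell=k$. ■

## 3 The gap for columns of bounded size

**Theorem 1** *There is a constant $c_0$ with the following property. For every sufficiently large $r$ there is an integer $b$ such that, for all sufficiently large $N$, some instance with columns of size at most $r$ has $N$ covers that together use each column at most $b$ times, while*

$$\nu\le\frac{N/b}{\ln r-c_0\ln\ln r}.$$

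We first build a *block*, in which small covers must concentrate on one index. We then nest many blocks and apply Lemma 3.

### 3.1 The blocks

The difficulty is to let $N$ grow while the columns stay bounded. We use lines of a high-dimensional grid. This adapts the decomposition of the hypercube into many induced matchings of linear size [11, Proposition 3.1].

**Proposition 1** *Fix $L$, an integer $b\ge2$ and $\Lambda\in[1,L]$. For every index set $X$ of sufficiently large size $N$, there is an instance with two kinds of columns. There is one* regular *column $(T,y)$, of* type *$T$, for each $b$-subset $T\subseteq X$ and each $y\in[q]^{X\setminus T}$. The remaining* spare *columns have singleton types. Furthermore:*

1. *each column covers at most $70q^3e^\Lambda$ rows;*
2. *for each $i\in X$, the columns whose type contains $i$ form a cover;*
3. *in any family of disjoint covers, all but $o(N)$ covers $C$ satisfy (5), where $a$ is $N/b$ times the fraction of regular columns lying in $C$, and $h$ is the maximum over $i$ of this fraction among the regular columns whose type contains $i$.*

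*Here $o(N)$ refers to $N\to\infty$ with $L$ and $b$ fixed.*

**Proof.** *Points.* Let $H$ be the least multiple of $b$ with $H\ge N/q+N^{2/3}$, and let $K=\binom{H-1}{b-1}$. The set of *points* is

$$V=[q]^X\times[q]\times[K].$$

The *support* of $(x,c,\kappa)$ is $x^{-1}(c)$. The support of a uniform point is distributed as $A$. Let $S_i$ be the set of points whose support contains $i$. It has size $P=Kq^N=|V|/q$.

Baranyai's theorem [2] states that, when $b$ divides $H$, the $b$-subsets of an $H$-set split into $\binom{H-1}{b-1}$ partitions of that set. So, for each $(x,c)$ with $|x^{-1}(c)|\le H$, we can colour the $b$-subsets of $x^{-1}(c)$ with $K$ colours so that sets of the same colour are disjoint. Call this colouring $\kappa_{x,c}$.

*Columns.* We first describe columns as sets of points. Given $(T,y)$ and $c\in[q]$, let $x^c$ extend $y$ by the value $c$ on $T$. The column $(T,y)$ contains the point

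$$\big(x^c,\ c,\ \kappa_{x^c,c}(T)\big)$$

for every $c$ such that $|(x^c)^{-1}(c)|\le H$. It has at most $q$ points. If $i\in T$, they all lie in $S_i$. If $i\notin T$, at most one does, namely the one with $c=y_i$. By the choice of the colourings, the regular columns whose type contains a given $i$ are pairwise disjoint.

For each $i$ and each $v\in S_i$ missed by those columns, add a spare column $\{v\}$ of type $\{i\}$.

The number of regular columns whose type contains $i$ is $P_0=\binom{N-1}{b-1}q^{N-b}$, and there are $(N/b)P_0$ regular columns in all. For large $N$, the choice of $H$ gives

$$(1-o(1))P\le qP_0\le P.$$

A candidate point of a uniformly chosen regular column of type $T$ is omitted with probability $\Pr[b+\mathrm{Bin}(N-b,1/q)>H]=o(1)$. Hence there are $o(P)$ spare columns of each type, and $o(NP)$ in all.

*Rows.* Draw the random partition of $X$. Independently for each $c$, choose a uniform point $v_c$ with support $A_c$, and put $e=\{v_1,\dots,v_q\}$. Each $v_c$ is uniform on $V$. Apply Lemma 2 with $\rho=e^{-\Lambda}/2$, and take the listed sets as rows. A column covers a row if they share a point.

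*Verification.* Each point lies in at most $70q^2e^\Lambda$ rows, which proves property 1. The supports of the points in a row partition $X$, so every row meets $S_i$. This proves property 2.

In a family of disjoint covers, only $o(N)$ contain more than $\theta P$ spare columns. Let $C$ be any other member, and let $F$ be the set of points in its columns. For $U\subseteq X$, let $f(U)$ be the fraction of the points with support $U$ that lie in $F$. Since $F$ meets every row,

$$\Phi(f)=\Pr[e\cap F=\emptyset]<e^{-\Lambda}/2.$$

The cover has $aP_0$ regular columns, and at most $hP_0$ of them have a type containing $i$. Therefore

$$\alpha=\frac{|F|}P\le a+\theta,\qquad u_i=\frac{|F\cap S_i|}P\le\frac{qhP_0+aP_0+\theta P}P\le h+\frac aq+\theta .$$

Corollary 1 gives property 3. ■

### 3.2 Nesting the blocks

**Proof of Theorem 1.** Recall that $q=L^{420}$. Let $L$ be the largest integer with $140q^3e^L\le r$, so that $L=\ln r-O(\ln\ln r)$. Put $b=L^2$.

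For every $Q\subseteq[N]$ of size $\ell\le k$, take a block $\mathcal B_Q$ from Proposition 1, with index set $[N]\setminus Q$, type size $b-\ell$ and parameter $\Lambda_\ell$. Different blocks have disjoint sets of rows, and our instance has all these rows. Its columns are as follows.

- For each $b$-set $T\subseteq[N]$ and $y\in[q]^{[N]\setminus T}$, there is a *main* column $(T,y)$ of type $T$. For every $Q\subseteq T$ with $|Q|\le k$, it covers the rows covered by $(T\setminus Q,y)$ in $\mathcal B_Q$.
- Each spare column of $\mathcal B_Q$ is kept, and its type $\{i\}$ is replaced by $Q\cup\{i\}$.

A column covers at most

$$\sum_{\ell=0}^kb^\ell\cdot70q^3e^L(2b)^{-\ell}\le140q^3e^L\le r$$

rows.

Let $C_i$ consist of the columns whose type contains $i$. If $i\notin Q$, then $C_i$ covers $\mathcal B_Q$ by property 2. If $i\in Q$, it contains all columns of $\mathcal B_Q$. Thus $C_1,\dots,C_N$ are covers. Every type has size at most $b$, so they use each column at most $b$ times.

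Now take $t$ disjoint covers. We may assume $t\ge N/(bL)$, as otherwise $t$ satisfies the required bound. Let $J_Q$ be the set of main columns whose type contains $Q$. For $|Q|\le k$, these correspond bijectively to the regular columns of $\mathcal B_Q$, and our covers induce disjoint covers of $\mathcal B_Q$.

For large $N$, we have $t\ge L^2$, and property 3 has at most $t/L^2$ exceptions in each block. Increasing $a$ preserves (5), and $(N-\ell)/(b-\ell)\le N/(b-k)$. Lemma 3 therefore applies with $D=N/(b-k)$, and gives

$$t<\frac N{(b-k)(L-5\beta)}\le\frac{N/b}{L-5\beta-1}.$$

Since $\beta=O(\ln\ln r)$, the theorem follows. ■

**Corollary 2** *Let $\gamma(r)$ be the limit, as $z\to\infty$, of the supremum of $\nu^*/\nu$ over the instances with columns of size at most $r$ and $\nu^*\ge z$. Then $|\gamma(r)-\ln r|=O(\ln\ln r)$ as $r\to\infty$.*

**Proof.** The upper bound follows from (2) and $\nu^*\le\delta$. For the lower bound, give weight $1/b$ to each cover in Theorem 1. Then $\nu^*\ge N/b$, which tends to infinity with $r$ fixed. ■

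## 4 The gap in terms of the number of rows

The instances of Section 3 have many more than $r$ rows. When only $n$ is restricted, the grid can be dropped and the instances become much smaller. In this section, asymptotic notation refers to $n\to\infty$.

### 4.1 Fractional packings of covers

**Theorem 2** *Every instance with $n$ rows satisfies $\nu\ge(1-o(1))\nu^*/\ln n$. There are instances with $n$ rows, $\nu^*/\ln n\to\infty$ and $\nu\le(1+o(1))\nu^*/\ln n$.*

**Proof.** The first statement is (2) with $r=n$. For the second, put

$$b=\lceil\sqrt L\,\rceil,\qquad N=bq,\qquad B=\lfloor b+b^{2/3}\rfloor .$$

For every $T\subseteq[N]$ with $|T|\le B$, create $(q-1)^{B-|T|}$ columns of type $T$. Their number is at most $q^B(1+1/(q-1))^N=e^{o(L)}$. Let $J_Q$ be the set of columns whose type contains $Q$.

Fix $Q$ of size $\ell\le k$, and consider the random partition of $[N]\setminus Q$. Call a set *oversized* if it has more than $B-\ell$ elements. By Chernoff's bound, $A$ is oversized with probability $e^{-\Omega(b^{1/3})}\le\theta/q$. The type of a uniform column of $J_Q$ is distributed as $Q\cup A$, conditioned on $A$ not being oversized.

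Condition the partition on having no oversized part. Independently for each $c$, choose a uniform column of type $Q\cup A_c$, and let $e\subseteq J_Q$ be the set of chosen columns. Apply the first part of Lemma 2 with $\rho=e^{-\Lambda_\ell}/2$. For each listed set, create a row covered by exactly the columns in that set.

Doing this for all $Q$ creates at most $(N+1)^k\cdot34|J|e^L=e^{(1+o(1))L}$ rows. We can thus take $L=(1-o(1))\ln n$, and repeat rows to obtain exactly $n$.

The columns whose type contains $i$ cover each row created for $Q$. They do so exactly once when $i\notin Q$. Giving these $N$ covers weight $1/B$ yields $\nu^*\ge N/B=(1-o(1))q$.

Let $C$ be any cover, and fix $Q$ again. For $U\subseteq[N]\setminus Q$, let $f(U)$ be the fraction of the columns of type $Q\cup U$ that lie in $C$, and put $f(U)=1$ if $U$ is oversized. Then

$$\Phi(f)\le\Pr[e\cap C=\emptyset]<\tfrac12e^{-\Lambda_\ell},\qquad\alpha\le q\,d_Q(C)+\theta,\qquad u_i\le d_{Q\cup\{i\}}(C)+\theta .$$

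By Corollary 1, every cover satisfies the condition of Lemma 3 with $D=q$. Hence $\nu<\max\{L^2,\ q/(L-5\beta)\}=(1+o(1))q/\ln n$. ■

### 4.2 Fractional packings of partitions

Both nested constructions use rows all of whose columns belong to a single cover of the fractional packing. If the packing consists of partitions, this is excluded, and a simple procedure does better.

**Theorem 3** *If an instance has $n$ rows and $\nu^\circ/\ln n\to\infty$, then*

$$\nu\ge\Big(\frac{\pi^2}6-o(1)\Big)\frac{\nu^\circ}{\ln n}.$$

*There are instances with $n$ rows, $\nu^\circ/\ln n\to\infty$ and $\nu\le(\pi^2/6+o(1))\,\nu^\circ/\ln n$.*

**Proof.** Both parts rest on the identity

$$\int_0^\infty-\ln(1-e^{-y})\,dy=\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}6.\tag{7}$$

*The procedure.* Put $D=\nu^\circ$. Normalizing an optimal packing gives a distribution on partitions under which each column appears with probability at most $1/D$. Fix $\varepsilon\in(0,1)$. Choose $K$ so that the integral in (7), taken over $[0,K]$, exceeds $(1-\varepsilon/2)\pi^2/6$. Put

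$$\tau=\frac{(1-\varepsilon)\pi^2}{6\ln n},\qquad t=\lfloor\tau D\rfloor,\qquad R=\lfloor K/\tau\rfloor .$$

Run $R$ rounds with $t$ modes. In each round, every mode in turn draws an independent partition and takes those of its columns that are still free.

Fix a row and a mode. Each draw contains exactly one column covering the row. Let $j_1,\dots,j_R$ be these columns for the draws of our mode. The mode misses the row only if, for every $\ell$, another mode draws $j_\ell$ in the first $\ell$ rounds. For a fixed column, this event has probability at most $p_\ell=1-(1-1/D)^{\ell t}$.

The indicators of independent balls falling into bins are negatively associated [8]. In particular, increasing events concerning distinct bins hold together with probability at most the product of their probabilities. Given $j_1,\dots,j_R$, the mode therefore misses the row with probability at most the product of $p_\ell$ over those $\ell$ for which $j_\ell$ differs from its predecessors. Given its predecessors, $j_\ell$ repeats one of them with probability at most $R/D=o(1)$. So the probability of missing the row is at most

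$$\prod_{\ell=1}^R\Big(p_\ell+\frac RD\Big)\le\prod_{\ell=1}^R\big(1-e^{-\ell\tau}+o(1)\big)\le\exp\Big(-\frac{(1-\varepsilon/2)\pi^2}{6\tau}\Big)=o(1/n).$$

The $o(1)$ term is uniform in $\ell$, and the last inequality holds for large $n$ by comparison with the integral. In expectation, $(1-o(1))t$ modes obtain a cover, and these covers are disjoint. Since $\varepsilon$ is arbitrary, the first statement follows.

*The tight instances.* Use the construction of Theorem 2 with only the rows for $Q=\emptyset$, again repeated to obtain $n$ rows. Its $N$ designated covers are now partitions, so $\nu^\circ\ge(1-o(1))q$.

Consider $t$ disjoint covers. For such a cover $C$, let $f_C(U)$ be the fraction of the columns of type $U$ that lie in $C$, now with value $0$ on oversized sets. Put

$$a_C=q\,\mathbb Ef_C(A),\qquad h_{Ci}=q\,\mathbb E[f_C(A)\mathbf 1_{i\in A}].$$

Disjointness gives $\sum_Cf_C\le1$, and hence $\sum_Ca_C\le q$.

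Call $(C,i)$ *marked* if $a_C\le L$ and $h_{Ci}\ge\theta$, and then put $x_{Ci}=h_{Ci}-\theta$. Since $\sum_ih_{Ci}\le Ba_C$, a cover has at most $L^2/\theta$ marked pairs.

Take any set $W$ of $w$ marked pairs, and let $W_C$ be the set of indices paired with $C$. Apply the inequality $z\le\mathbf 1_{z\ge1}+\binom z2$ to $z=|A\cap W_C|$. Using $\sum_Cf_C\le1$, we get

$$\sum_{(C,i)\in W}h_{Ci}\le q\big(1-(1-1/q)^w\big)+\sum_C\frac{|W_C|^2}q\le\sum_{\ell=0}^{w-1}e^{-\ell/q}+w\theta .$$

Thus the $w$ largest numbers $x_{Ci}$ sum to at most $\sum_{\ell<w}e^{-\ell/q}$, for every $w$. By the weak majorization inequality [15], every nonnegative, nondecreasing, convex function $\psi$ on $[0,1]$ satisfies

$$\sum_{\text{marked}}\psi(x_{Ci})\le\sum_{\ell\ge0}\psi(e^{-\ell/q}).\tag{8}$$

Taking $\psi(x)=x^{L^2}$ shows that only $O(q/L^2)$ marked pairs have $x_{Ci}>1-L^{-2}$. Discard their covers.

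Let $\varphi(x)=-\ln(1-x)-x$. We claim that each remaining cover satisfies

$$L-1\le a_C+\sum_{i:\,(C,i)\text{ marked}}\varphi(x_{Ci}).\tag{9}$$

This is clear if $a_C>L$. Otherwise, apply Lemma 1 to $f_C$, changed to $1$ on oversized sets. As in Theorem 2, this function has $\Phi<e^{-L}/2$, $\alpha\le a_C+\theta$ and $u_i\le h_{Ci}+\theta$. Each $g_j>\sqrt\theta$ therefore corresponds to its own marked pair $(C,i)$, with $g_j\le x_{Ci}+3\theta\le1-L^{-2}/2$. In particular, all $g_j$ are less than $1$, and

$$L<\sum_jg_j+\sum_j\varphi(g_j)\le a_C+2\theta+\sum_j\varphi(g_j).$$

The terms with $g_j\le\sqrt\theta$ contribute at most $2L\sqrt\theta$ to the last sum. There are at most $2L/\sqrt\theta$ other terms. For each of them, $\varphi(g_j)\le\varphi(x_{Ci})+6L^2\theta$, because $\varphi'\le2L^2$ in the relevant range. The total error is $O(L^3\sqrt\theta)=o(1)$, which proves (9).

Finally, let $\psi$ agree with $\varphi$ on $[0,1-L^{-2}]$ and continue along its tangent. Then $\psi\le\varphi$ and $\psi(1)=O(\ln L)$. By (7), the right-hand side of (8) is at most

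$$O(\ln L)+q\int_0^\infty\varphi(e^{-y})\,dy=\Big(\frac{\pi^2}6-1+o(1)\Big)q .$$

Summing (9) over the remaining covers gives

$$\big(t-O(q/L^2)\big)(L-1)\le\Big(\frac{\pi^2}6+o(1)\Big)q .$$

Since $L=(1-o(1))\ln n$, the second statement follows. ■

## 5 Conclusion

For uniform modes and unit capacities, the linking constraints of the *MM-SCP* can cost the full logarithmic factor on their own. Exact treatment of the single modes does not remove this loss, even with bounded columns and arbitrarily many modes. In terms of the number of rows, and for packing numbers growing faster than $\ln n$, a fractional packing of partitions reduces the loss by exactly the factor $6/\pi^2$. We have not determined the corresponding constant for partitions with bounded column size. All these results are asymptotic, and the instances that attain the bounds are far larger than the benchmarks of [6].
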